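# The cost of keeping restarts in off-line testing of timed systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henry, Jéron and Markey derive conclusive off-line tests from timed specifications in which a restart is always reachable. They need exact determinization, and ask when an approximate one would keep restarts reachable. We show that a suitable deterministic approximation exists for every one-clock specification without internal actions whose outputs and delays are predicted by a deterministic timed automaton. Its number of clocks is bounded at level $\omega^\omega$ of the fast-growing hierarchy, in the size of these two automata. Our main result is that this level is optimal: no multiply-recursive number of clocks suffices, even when all outputs and delays are always allowed. If any of the three hypotheses is dropped, there is a specification for which no deterministic approximation keeps restarts. With two clocks, the existence of such an approximation is undecidable.

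## 1 Introduction

Conformance testing compares a real-time system with a model by sending inputs and observing outputs and delays. The tester does not choose the outputs, so an experiment may drift away from the behaviour it was meant to exercise. The usual remedy is to restart the system and try again. A restart is itself an input, however, and the tester must find a specified way to reach it.

This is delicate when the model is a non-deterministic timed automaton [AD94] and the test is computed off-line. An off-line test is a deterministic timed automaton, and timed automata cannot always be determinized. The standard solution is a deterministic *approximation*, which may allow more outputs and fewer inputs than the specification [KT09, BJSK12, BSJK15]. Tests derived from it remain sound.

Henry, Jéron and Markey [HJM18] consider specifications in which a restart is always reachable. They build strategies that reach a verdict on all fair runs. Their method assumes that the product of the specification and the test purpose is exactly determinizable, because an approximation might remove the inputs that lead to a restart. The first question of their conclusion is to find weaker conditions under which approximation preserves the strong connectivity given by restarts.

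We give such a condition and determine its cost. Call a specification *predictable* if some deterministic timed automaton tells which outputs and delays are allowed after each of its traces. This is weaker than determinizability, since the automaton need not know which inputs are allowed.

- Every predictable one-clock specification without internal actions has an approximation that keeps restarts and is exact on outputs. A hyper-Ackermannian number of clocks suffices (Theorem 2).
- In this class, the number of clocks needed is bounded by no multiply-recursive function. This holds even if all outputs and delays are always allowed, and whatever the locations and constants of the approximation (Theorem 1).
- With two clocks, with an internal action, or without predictability, there may be no such approximation. With two clocks its existence is undecidable (Theorem 3).

The lower bound rests on one observation. A tester that can always restart must always know some state in which the specification may be. We design specifications for which a $k$-clock tester with this knowledge yields an inductive invariant of a channel system, generated by words of length linear in $k$.

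For exact determinization, it is known that no recursive bound on the number of clocks exists, since determinizability is undecidable [Fin06], already for one clock [CLP20b]. This says nothing about approximations, which are free to drop inputs. Deterministic separation and controller synthesis are decidable when the number of clocks is fixed [CLP20a]. The closest statement to our upper bound is in [LLPP26]: a player who owns a one-clock winning condition and does not choose the delays can win with a deterministic timed automaton whenever he can win. It concerns properties of all plays rather than the permanent reachability of an action. We do not use it, and we discuss its clock bound in Remark 1. Related results obtain deterministic automata from two complementary register automata [KLT21], and from inductive invariants of well-structured systems [CLM+18].

Several of our tools are classical. We use the encoding of channels with insertion errors by one clock [ADOW05, LW08], the encoding of sets of one-clock configurations by words [OW04], and automorphisms of time as in [CLP20b]. The main new step is the extraction of a channel invariant from a tester.

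Section 2 recalls the models, and Section 3 defines the approximations. Section 4 contains the lower bound and Section 5 the upper bound. Section 6 examines the three hypotheses. Proofs are collected in the appendix.

## 2 Timed automata and lossy channels

### 2.1 Timed automata and their traces

A *timed automaton with inputs and outputs* (TAIO) has finitely many locations and clocks. Locations carry invariants, and transitions carry a guard, an action and a set of clocks to reset. Guards and invariants are conjunctions of comparisons of clocks with integers. Actions are inputs, outputs or internal actions.

The *trace* of a finite run consists of its inputs and outputs, their timestamps, and the time at which the run ends. We write $\mathcal A\text{ after }\sigma$ for the set of configurations reached by runs with trace $\sigma$. For a set $B$ of configurations, $\mathrm{in}(B)$ is the set of inputs enabled in some member of $B$. Similarly, $\mathrm{out}(B)$ is the set of outputs and delays possible from some member of $B$.

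A TAIO is *deterministic* if it has no internal action and each trace determines its run. An implementation $\mathcal I$ conforms to $\mathcal S$, written $\mathcal I\text{ tioco }\mathcal S$, if $\mathrm{out}(\mathcal I\text{ after }\sigma)\subseteq\mathrm{out}(\mathcal S\text{ after }\sigma)$ for every trace $\sigma$ of $\mathcal S$ [KT09].

### 2.2 Lossy channel systems

We write $y\sqsubseteq z$ when $y$ is a scattered subword of $z$. A *lossy channel system* $\mathcal C$ has a finite set $Q$ of states, two distinguished states $q_0,q_f$, a finite set $\Lambda$ of messages, and a set of rules. Its configurations are the words $qw\in Q\Lambda^*$, and it has three kinds of steps:

- a rule $(q,!\mu,q')$ gives $qw\to q'w\mu$;
- a rule $(q,?\mu,q')$ gives $q\mu w\to q'w$;
- losses give $qw\to qw'$ for $w'\sqsubseteq w$.

We call $\mathcal C$ *safe* if the configuration $q_f$ is not reachable from the configuration $q_0$.

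Let $(\mathcal F_\alpha)_\alpha$ be the fast-growing hierarchy. The *multiply-recursive* functions are those of $\bigcup_{\alpha<\omega^\omega}\mathcal F_\alpha$, and they include Ackermann's function. The class $\mathcal F_{\omega^\omega}$ is called hyper-Ackermannian. Both classes are closed under composition. We use two published results.

**Fact 1** ([CS08]; see [Sch16] for the one-channel formulation). *Safety of lossy channel systems is not a multiply-recursive predicate.*

**Fact 2** ([SS11]). *There is a function $H\in\mathcal F_{\omega^\omega}$ with the following property. If $w_0,\dots,w_n$ are words over $p$ letters with $|w_i|\le i+1$, and $w_i\not\sqsubseteq w_j$ for all $i<j$, then $n\le H(p)$.*

## 3 Approximation framework

### 3.1 Keeping restarts

As in [HJM18], a *specification* is a TAIO with a restart input $\zeta$. Every $\zeta$-transition resets all clocks and leads to the initial location. From every reachable configuration, some run contains $\zeta$, and there are input-free runs of every duration.

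That paper also asks infinite runs to have infinite duration. Its running example has a cycle that takes no time, so we read this as a restriction on the runs considered. All our arguments concern finite traces. The specifications of Section 4 do have Zeno runs, while Theorem 3 includes an example that has none.

**Definition 1.** An *approximation* of a specification $\mathcal S$ is a deterministic TAIO $\mathcal D$ over the same inputs and outputs, possibly with rational constants, such that every common trace $\sigma$ satisfies
$$\mathrm{out}(\mathcal S\text{ after }\sigma)\subseteq\mathrm{out}(\mathcal D\text{ after }\sigma),\qquad \mathrm{in}(\mathcal D\text{ after }\sigma)\subseteq\mathrm{in}(\mathcal S\text{ after }\sigma).$$
It is *faithful* if the first inclusion is always an equality. It *keeps restarts* if every common trace extends to a common trace containing one more $\zeta$.

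Approximations are the deterministic io-abstractions of [BJSK12]. Every input-free trace of $\mathcal S$ is a trace of $\mathcal D$. If $\mathcal D$ is faithful, all its traces are traces of $\mathcal S$. We require the path to $\zeta$ to be a trace of $\mathcal S$ because a conformant implementation follows no other path.

**Definition 2.** A *monitor* for $\mathcal S$ is a deterministic TAIO $\mathcal O$ with $\mathrm{out}(\mathcal O\text{ after }\sigma)=\mathrm{out}(\mathcal S\text{ after }\sigma)$ for every trace $\sigma$ of $\mathcal S$. The specification is *predictable* if it has a monitor. It has *free outputs* if every output and every delay is possible after each of its traces.

Every trace of $\mathcal S$ is a trace of its monitor, since the delay $0$ is always possible. A specification with free outputs has a monitor with one location and no clock. All its approximations are faithful, so keeping restarts then means that $\zeta$ is always reachable in $\mathcal D$.

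*Example 1.* A belt may emit $\mathsf{pack}!$ and accept $\zeta$ at any time. It accepts $\mathsf{pick}?$ exactly one time unit after some $\mathsf{pack}!$, which one clock can check by guessing the package. This specification has free outputs, but it is not determinizable.

### 3.2 Trapping an approximation

All our negative results use specifications of the following shape.

**Definition 3.** Let $\mathcal A$ be a TAIO without inputs. Assume that it has three locations $F,V_0,V_1$ with trivial invariants and no outgoing transition. The TAIO $\mathrm{fork}(\mathcal A)$ has the following additional unguarded transitions:

- a fresh output $\mathsf{abort}$ from every other location to $F$;
- loops on all outputs at $F$, $V_0$ and $V_1$;
- for $c\in\{0,1\}$, an input $c?$ from $V_c$ to $F$ and from $F$ to $F$;
- the restart $\zeta$ from $F$.

**Lemma 1.** *The TAIO $\mathrm{fork}(\mathcal A)$ is a specification. It has free outputs if it accepts every trace over the outputs of $\mathcal A$.*

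To leave $V_c$, the tester has to know $c$. A *trap* for an approximation $\mathcal D$ of $\mathcal S=\mathrm{fork}(\mathcal A)$ is a pair $(\sigma_0,\sigma_1)$ of input-free traces of $\mathcal S$ with two properties. All of $\mathcal S\text{ after }\sigma_c$ lies in location $V_c$, and $\mathcal D\text{ after }\sigma_0=\mathcal D\text{ after }\sigma_1$.

**Lemma 2.** *An approximation that has a trap does not keep restarts.*

We build traps by moving past events that $\mathcal D$ no longer measures. Let the constants of $\mathcal D$ be multiples of $1/m$. The *phase* of a time $t$ is $t\bmod 1/m$. A phase is *watched* after $\sigma$ if some clock of $\mathcal D$ was last reset at a time with that phase. An automaton with $k$ clocks watches at most $k$ phases.

**Lemma 3.** *Let $\sigma$ be a trace of $\mathcal D$ ending at an integer time. Let $I\subseteq(0,1/m)$ be an open interval containing no watched phase, and let $\varphi,\varphi'\in I$. There is an increasing bijection $\pi$ of $\mathbb R_{\ge0}$ such that:*

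1. *$\pi(\varphi)=\varphi'$, and $\pi(t+1/m)=\pi(t)+1/m$ for all $t$;*
2. *$\pi$ fixes all times whose phase is outside $I$;*
3. *$\pi$ preserves the comparison of any time difference with any integer;*
4. *$\mathcal D\text{ after }\pi(\sigma)=\mathcal D\text{ after }\sigma$, where $\pi$ acts on timestamps.*

## 4 Translating channel systems into specifications

### 4.1 Rounds and certificates

Fix a lossy channel system $\mathcal C$ and let $\Gamma=Q\uplus\Lambda$. We run $\mathcal C$ backwards, so that losses become insertions. For a word $u$ over $(\Gamma\cup\{\varepsilon\})^2$, let $\mathrm{rd}(u)$ and $\mathrm{wr}(u)$ be the concatenations of its first and second components. Write $\mathrm{Id}_X=\{(a,a)\mid a\in X\}$. The regular language $R$ is the union of:

- $\mathrm{Id}_\Gamma^*$;
- $(q',q)\,\mathrm{Id}_\Lambda^*\,(\mu,\varepsilon)$ for each rule $(q,!\mu,q')$;
- $(q',q)\,(\varepsilon,\mu)\,\mathrm{Id}_\Lambda^*$ for each rule $(q,?\mu,q')$.

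We write $y\Rightarrow z$ if $y\sqsubseteq\mathrm{rd}(u)$ and $\mathrm{wr}(u)=z$ for some $u\in R$.

**Definition 4.** A *certificate of width $K$* is a set $J$ of words shorter than $K$ whose upward closure for $\sqsubseteq$ contains $q_f$, does not contain $q_0$, and is closed under $\Rightarrow$.

**Lemma 4.** *The system $\mathcal C$ is unsafe if and only if $q_f\Rightarrow^*y$ for some $y\sqsubseteq q_0$. Hence a system with a certificate is safe. The existence of a certificate of width $K$ can be decided in time elementary in $|\mathcal C|+K$.*

### 4.2 Checking rounds with one clock

A *cell* is a triple $(a,b,c)$ with $a,b\in\Gamma\cup\{\varepsilon\}$ and $c\in\{0,1\}$. It *reads* $a$, *writes* $b$ and has *colour* $c$. The outputs of our specification are the cells and two separators, $\sharp$ and $\mathsf{end}$.

**Definition 5.** A trace is *well-formed* if it has the form $u_0\,\sharp\,u_1\,\sharp\cdots\sharp\,u_n\,\mathsf{end}$ with $n\ge1$, where:

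- the separators occur at times $1,\dots,n+1$;
- each *round* $u_i$ consists of cells at distinct times in $(i,i+1)$;
- ignoring colours, $u_0=(\varepsilon,q_f)$, $u_1,\dots,u_{n-1}\in R$, and $u_n=(q_0,\varepsilon)$.

A cell is *unmatched* if it writes a letter $b\in\Gamma$ and no cell reads $b$ exactly one time unit later.

We define $\mathcal S_{\mathcal C}=\mathrm{fork}(\mathcal A_{\mathcal C})$. The automaton $\mathcal A_{\mathcal C}$ has one clock $x$, trivial invariants, and three parts.

- The *main part* contains the initial location. It runs a complete deterministic finite automaton for the untimed words $u_0\sharp\cdots\sharp u_n$ above, and resets $x$ at each $\sharp$. A cell outside $0<x<1$, or a $\sharp$ with $x\ne1$, leads to $F$ instead. The output $\mathsf{end}$ leads to $F$, except when the current state is accepting and $x=1$; in that case there is no transition.
- On any cell, the main part may also reset $x$ and move to a location $Z$. The only transitions of $Z$ lead to $F$, on a cell with $x=0$.
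- On a cell that writes $b\in\Gamma$ with colour $c$, the main part may also reset $x$ and move to a location $(b,c)$. This location loops on $\sharp$ and on all cells, except on cells reading $b$ when $x=1$. On $\mathsf{end}$ it moves to $V_c$.

**Proposition 1.** *After a well-formed trace, the possible locations of $\mathcal S_{\mathcal C}$ are exactly the $V_c$ such that some cell of colour $c$ is unmatched. If $\mathcal C$ is safe, then $\mathcal S_{\mathcal C}$ has free outputs.*

### 4.3 Extracting a certificate from a tester

When $\mathcal C$ is safe, every well-formed trace contains an error. To restart, the tester must name the colour of one error.

**Proposition 2.** *Let $\mathcal C$ be safe. If $\mathcal S_{\mathcal C}$ has an approximation with $k$ clocks and no trap, then $\mathcal C$ has a certificate of width $(k+1)(|\Gamma|+1)$.*

The idea is that a long word contains two equal letters in a stretch that the tester does not watch. The next round can omit one of them in two ways that the tester cannot tell apart. One way makes only errors of colour $0$, and the other only errors of colour $1$. The implementation can thus shorten every long word without revealing a colour. Since there is no trap, the short words obtained in this way must suffice to prove safety.

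Consider the one-clock specifications of size at most $n$ with free outputs and no internal action. Let $\kappa(n)$ be the least $k$ such that each of them has an approximation with at most $k$ clocks that keeps restarts. This number is finite by Theorem 2 below.

**Theorem 1.** *The function $\kappa$ is bounded by no multiply-recursive function. This remains true for specifications whose only constants are $0$ and $1$.*

No test strategy or fairness assumption can avoid the traps built in the proof. No input is specified along them before $\mathsf{end}$, so the tester cannot interrupt them. Afterwards it may send no input, and no output is faulty. If the test purpose can only be met after a restart, no verdict is ever reached.

*Remark 1.* The proof never uses the finiteness of the set of locations of $\mathcal D$, as long as its constants are multiples of some $1/m$. It also applies to a game in which one player produces outputs, and at the first $\mathsf{end}$ the other names a $c$ such that $V_c$ or $F$ is possible. The second player owns a one-clock winning condition, and wins when $\mathcal C$ is safe. A controller for him gives an approximation with the same clocks, which sends $c?$ and then $\zeta$. Theorem 1 therefore rules out the bound of $2|T|K$ clocks stated in Lemma 5 of the preprint [LLPP26], where $T$ is the opponent's alphabet and $K$ the largest constant.

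## 5 Making one-clock specifications testable

We now show that approximations do exist in this class, within the first level that Theorem 1 leaves possible.

**Theorem 2.** *Let $\mathcal S$ be a one-clock specification without internal actions, and let $\mathcal O$ be a monitor for it with $k_{\mathcal O}$ clocks. One can compute a number $N$, bounded by a function in $\mathcal F_{\omega^\omega}$ of $|\mathcal S|+|\mathcal O|$, with the following property. For every $\ell$ at least the number of regions of $\mathcal S$, one can build a faithful approximation $\mathcal D_\ell$ such that:*

1. *$\mathcal D_\ell$ has $k_{\mathcal O}+N+\ell+1$ clocks;*
2. *$\mathcal D_\ell$ is itself a specification, and a restart is always reachable within $2\ell$ actions;*
3. *every trace of $\mathcal S$ with at most $\ell$ actions is a trace of $\mathcal D_\ell$.*

*In particular, $\kappa$ is bounded by a function in $\mathcal F_{\omega^\omega}$.*

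The automaton $\mathcal D_\ell$ performs the subset construction, and discards some configurations after every $\ell$ actions. It keeps a subset that is equivalent to the *whole* set reached by some other, short, trace. By predictability, this subset can follow every output that the monitor allows. The tester is thus never left without a known state.

**Corollary 1.** *Under the hypotheses of Theorem 2, $\mathcal I\text{ tioco }\mathcal S$ if and only if $\mathcal I\text{ tioco }\mathcal D_\ell$ for all such $\ell$.*

The method of [HJM18] can therefore be applied to $\mathcal D_\ell$, with any deterministic test purpose that does not observe the clock of $\mathcal S$. The resulting tests fail exactly when an output or delay forbidden by $\mathcal S$ occurs.

## 6 Dropping the hypotheses

A TAIO is *strongly non-Zeno* if, along each cycle, some clock is both reset and required to be at least $1$.

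**Theorem 3.** *In each of the following classes, some specification has no approximation that keeps restarts:*

1. *two clocks, no internal action, free outputs;*
2. *one clock, one internal action, free outputs;*
3. *one clock, no internal action, predictability not required;*
4. *two clocks, one internal action, predictable and strongly non-Zeno.*

*In the first class, the existence of an approximation that keeps restarts is undecidable.*

The first and third examples adapt the classical language of two events at distance $1$ and its complement [AD94, CLP20a]. The reduction follows the pattern of [Fin06]. The fourth example shows that strongly non-Zeno specifications, listed as determinizable in [HJM18], need not even be approximable with restarts when they have internal actions.

## 7 Conclusion

For one-clock specifications without internal actions, predictable outputs can replace exact determinizability in the construction of conclusive off-line tests. The worst-case cost in clocks lies exactly at level $\omega^\omega$ of the fast-growing hierarchy. The lower bound applies to every approximation method, and none of the three hypotheses can simply be removed.

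Predictability is sufficient, and we do not claim that it is necessary for a given specification. We have not determined whether the game of [BSJK15] finds a suitable approximation when given enough clocks. It would also be useful to identify syntactic classes in which few clocks suffice.

# Appendix

The proofs follow the order of the sections.

## A Approximation framework

**Proof of Lemma 1.** From every location, $\mathsf{abort}$ leads to $F$, $V_0$ or $V_1$. There, time passes freely and $\zeta$ is at most two inputs away. So $\mathrm{fork}(\mathcal A)$ is a specification.

For the second claim, consider the part of a trace that follows its last restart. If it contains $\mathsf{abort}$ or an input, then $F$, $V_0$ or $V_1$ is possible, and these locations allow all outputs and delays. Otherwise, the hypothesis provides all delays and all outputs of $\mathcal A$, and $\mathsf{abort}$ is always enabled. ∎

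**Proof of Lemma 2.** The trace $\sigma_0$ is common to $\mathcal S$ and $\mathcal D$. If $\mathcal D$ keeps restarts, there is a common trace $\sigma_0\rho\,i$ where $\rho$ is input-free and $i$ is an input. Then $\sigma_1\rho$ is a trace of $\mathcal S$, since $V_0$ and $V_1$ have the same loops. It leads $\mathcal D$ to the same configuration as $\sigma_0\rho$. Thus $i\in\mathrm{in}(\mathcal S\text{ after }\sigma_c\rho)\subseteq\{c?\}$ for both values of $c$, which is impossible. ∎

**Proof of Lemma 3.** Take an increasing piecewise-linear bijection of $[0,1/m]$ that maps $\varphi$ to $\varphi'$ and is the identity outside $I$. Extend it by $\pi(t+1/m)=\pi(t)+1/m$. This gives items 1 and 2.

If $d$ is a multiple of $1/m$, then $\pi(t+d)=\pi(t)+d$. So $t'-t$ and $\pi(t')-\pi(t)$ compare with $d$ in the same way. This gives item 3, and shows that $\mathcal D$ takes the same transitions on $\sigma$ and on $\pi(\sigma)$. Finally, $\pi$ fixes the end time and the last reset time of each clock. The final clock values are therefore equal. ∎

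## B Lower bound

**Proof of Lemma 4.** If $z\to y$ is a step of $\mathcal C$, then $y\Rightarrow z$. For a rule, use the corresponding word of $R$. For a loss, use the word of $\mathrm{Id}_\Gamma^*$ that copies $z$. So $q_f\Rightarrow^*q_0$ when $\mathcal C$ is unsafe.

Conversely, let $q_f=y_0\Rightarrow\cdots\Rightarrow y_n\sqsubseteq q_0$. By induction, each $y_i$ contains a letter of $Q$, so $y_n=q_0$. We show by downward induction that each $y_i$ is a configuration reachable from $q_0$. Let $u\in R$ witness $y_i\Rightarrow y_{i+1}$. Then $\mathrm{rd}(u)$ is either $y_{i+1}$ or its successor by a rule. The word $y_i$ is a subword of $\mathrm{rd}(u)$ that contains its state, so it is obtained by losses. Hence $q_f$ is reachable.

The upward closure $U$ of a certificate contains every $y$ with $q_f\Rightarrow^*y$, and contains no subword of $q_0$. So a certificate implies safety.

To decide existence, enumerate all sets $J$ of words shorter than $K$. The set $U$ is regular, and so is its set of successors $\{\mathrm{wr}(u)\mid u\in R,\ \mathrm{rd}(u)\in U\}$. The three conditions are thus checked by elementary operations on finite automata. ∎

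**Proof of Proposition 1.** On a well-formed trace, the main run never enters $F$ and blocks at $\mathsf{end}$. Runs that enter $Z$ block at the next output, since timestamps are distinct. A run that enters $(b,c)$ on some cell survives exactly when that cell is unmatched, and it then ends in $V_c$. This proves the first claim.

Now let $\mathcal C$ be safe. By Lemma 1, we must show that every trace over cells and separators is accepted. The main run never blocks before the first $\mathsf{end}$, and $F,V_0,V_1$ accept everything. It is therefore enough to consider a trace that stops at its first $\mathsf{end}$.

If the trace is not well-formed, $F$ is reached, either by the main run or, for two simultaneous cells, through $Z$. If it is well-formed, suppose that no cell is unmatched. Translation by one time unit then embeds $\mathrm{wr}(u_i)$ in $\mathrm{rd}(u_{i+1})$ for each $i<n$. So
$$q_f=\mathrm{wr}(u_0)\Rightarrow\cdots\Rightarrow\mathrm{wr}(u_{n-1})\sqsubseteq q_0,$$
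contradicting Lemma 4. Hence some cell is unmatched, and $V_0$ or $V_1$ is reached. ∎

**Proof of Proposition 2.** Let $\mathcal D$ be the approximation, with constants that are multiples of $1/m$. Let $K=(k+1)(|\Gamma|+1)$. By Proposition 1, every input-free trace is a trace of both $\mathcal S_{\mathcal C}$ and $\mathcal D$.

We first define the *standard colouring* of a word $y\in\Gamma^*$. Cut $y$ into consecutive blocks of length $|\Gamma|+1$ and a shorter remainder. In each block, give colour $0$ to the first position whose letter occurs again later in that block. Give colour $1$ to all other positions.

A *prefix for $y$* is a trace $u_0\sharp\cdots u_n\sharp$, with $n\ge0$, ending at time $n+1$ and such that:

- it is timed as in Definition 5, with the cells of $u_i$ in $(i,i+1/m)$;
- ignoring colours, $u_0=(\varepsilon,q_f)$ and $u_1,\dots,u_n\in R$;
- the last round $u_n$ writes $y$ with its standard colouring.

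The prefix has *type $c$* if all unmatched cells of $u_0,\dots,u_{n-1}$ have colour $c$. Call $y$ *ambiguous* if it has prefixes $\sigma_0$ and $\sigma_1$, of types $0$ and $1$, that have the same end time, have the same last round with the same timestamps, and lead $\mathcal D$ to the same configuration. We prove four claims.

*(a) The word $q_f$ is ambiguous.* Take $\sigma_0=\sigma_1$ with a single round.

*(b) If $y$ is ambiguous and $y\Rightarrow z$, then $z$ is ambiguous.* Let $u\in R$ be a witness, and fix an embedding of $y$ in $\mathrm{rd}(u)$. Place the cells of $u$ at increasing times in $(n+1,n+1+1/m)$, so that each letter of $y$ is read exactly one time unit after it was written. This is possible because the embedding is increasing and time is dense. Use the standard colouring of $z$, and colour $1$ for cells that write nothing. Append this round and $\sharp$ to both prefixes. No cell of $u_n$ is unmatched, so the types are preserved.

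*(c) An ambiguous word $y=y_1\cdots y_r$ with $r\ge K$ has an ambiguous proper subword.* Let $n+\varphi_1<\cdots<n+\varphi_r$ be the times at which $y$ is written. There are at least $k+1$ blocks, and their phases span pairwise disjoint closed intervals. One of these intervals contains no phase watched after $\sigma_1$. Enlarge it to an open interval $I\subseteq(0,1/m)$ that contains no watched phase and no $\varphi_h$ from outside the block.

Let $i$ be the position of colour $0$ in this block. Let $j>i$ be a position of the block with $y_j=y_i$. Take $\pi$ from Lemma 3 with $\pi(\varphi_i)=\varphi_j$. Then $\pi(\sigma_1)$ is still a prefix for $y$ of type $1$. It leads $\mathcal D$ to the same configuration as $\sigma_1$, hence as $\sigma_0$.

Let $z$ be $y$ without position $i$. Let $\rho$ be the round that has a cell reading and writing $y_h$ at time $n+1+\varphi_h$ for each $h\ne i$. Give it the standard colouring of $z$, and follow it by $\sharp$. Then $\sigma_0\rho$ and $\pi(\sigma_1)\rho$ are prefixes for $z$, with the same last round and the same configuration of $\mathcal D$. It remains to check their types by examining round $n$.

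- In $\sigma_0\rho$, only position $i$ is unmatched, and it has colour $0$.
- In $\pi(\sigma_1)\rho$, the positions outside the block have not moved, so they are matched. Position $i$ is now written at time $n+\varphi_j$, so it is matched by the cell that reads $y_j=y_i$. All remaining positions have colour $1$.

The types are $0$ and $1$, so $z$ is ambiguous.

*(d) No ambiguous word $y$ satisfies $y\sqsubseteq q_0$.* Otherwise, append to both prefixes a cell $(q_0,\varepsilon,1)$, placed so as to match $y$ if $y=q_0$, and then $\mathsf{end}$ at time $n+2$. The two traces are well-formed. All unmatched cells have colour $0$ in the first and colour $1$ in the second. By Proposition 1, they form a trap.

Let $J$ be the set of ambiguous words shorter than $K$, and let $U$ be its upward closure. By (c), $U$ contains every ambiguous word, including $q_f$ by (a). By (d), $q_0\notin U$. Finally, let $y\in U$ and $y\Rightarrow z$. Some $y'\in J$ satisfies $y'\sqsubseteq y$, and then $y'\Rightarrow z$ by the definition of $\Rightarrow$. By (b), $z$ is ambiguous, so $z\in U$. Thus $J$ is a certificate of width $K$. ∎

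**Proof of Theorem 1.** Suppose that a multiply-recursive function $f$ bounds the number of clocks needed, at least for specifications with constants $0$ and $1$. Given $\mathcal C$, build $\mathcal S_{\mathcal C}$, which takes elementary time. Put $K=(f(|\mathcal S_{\mathcal C}|)+1)(|\Gamma|+1)$.

If $\mathcal C$ is safe, then $\mathcal S_{\mathcal C}$ has free outputs. It thus has an approximation that keeps restarts with at most $f(|\mathcal S_{\mathcal C}|)$ clocks. By Lemma 2 and Proposition 2, $\mathcal C$ has a certificate of width $K$. If $\mathcal C$ is unsafe, it has no certificate. By Lemma 4, safety is then a multiply-recursive predicate, contradicting Fact 1. ∎

## C Upper bound

Fix $\mathcal S$ and $\mathcal O$ as in Theorem 2, and let $M$ be their largest constant. Clock values above $M$ behave alike, and we replace them by $\top$.

A *snapshot* is a pair $(o,B)$, where $o$ is a configuration of $\mathcal O$ and $B$ is a finite non-empty set of configurations of $\mathcal S$. For a trace $\sigma$ of $\mathcal S$ that is empty or ends with an action, put
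$$\mathrm{snap}(\sigma)=(\mathcal O\text{ after }\sigma,\ \mathcal S\text{ after }\sigma).$$
The second component is finite because $\mathcal S$ has no internal action.

A *step* $(d,a)$ lets $o$ and the members of $B$ wait for $d$ and then perform $a$ in all possible ways. It is defined when $o$ and at least one member of $B$ can do so.

Two snapshots are *equivalent*, written $\approx$, if they have the same location of $\mathcal O$ and some location-preserving bijection between their second components makes the tuples of all clock values region-equivalent. The standard property of regions [AD94] gives the following.

> **(R)** If $p\approx p'$, then for each delay $d$ there is a delay $d'$ after which the two tuples are again region-equivalent. Corresponding configurations then satisfy the same invariants and guards. For each action $a$, the steps $(d,a)$ from $p$ and $(d',a)$ from $p'$ are both undefined or give equivalent snapshots.

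Write $p\preceq(o,B)$ if $p\approx(o,B')$ for some $B'\subseteq B$. This relation is transitive.

**Lemma 5.** *One can compute a number $N$, bounded by a function in $\mathcal F_{\omega^\omega}$ of $|\mathcal S|+|\mathcal O|$, such that for each snapshot $\mathrm{snap}(\sigma)$, some trace $\sigma'$ of $\mathcal S$ with at most $N$ actions satisfies $\mathrm{snap}(\sigma')\preceq\mathrm{snap}(\sigma)$.*

*Proof.* Among the traces satisfying the inequality, choose $\sigma'$ with the least number $n$ of actions. Let $p_0,\dots,p_n$ be its successive snapshots. Fix one run of $\mathcal S$ on $\sigma'$, and mark its configuration in each $p_i$.

We encode $p_i$ by a word $w_i$, following [OW04]. The *items* of $p_i$ are the clocks of $\mathcal O$ and the members of the second component. The *label* of an item gives its integer part or $\top$, together with its clock name, or its location and whether it is marked. The first letter of $w_i$ comes from a separate alphabet. It records the location of $\mathcal O$ and the labels of the items whose value is an integer or $\top$. Then, for each non-zero fractional part in increasing order, one letter lists the labels of the items with that fractional part.

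The alphabet has elementary size $p$. Every clock was last reset at time $0$ or at one of the first $i$ actions, so $|w_i|\le i+1$.

Suppose that $w_i\sqsubseteq w_j$ with $i<j$. The image of the embedding contains the first letter, all clocks of $\mathcal O$, and the marked configuration. Writing $p_j=(o,B)$, we obtain $p_i\approx(o,B')$ for some $B'\subseteq B$ that contains the marked configuration.

Apply the last $n-j$ steps of $\sigma'$ to $(o,B')$. They are defined because the marked run survives, and they give a snapshot $\preceq p_n$. By (R), some $n-j$ steps from $p_i$ give an equivalent snapshot. We get a trace of $\mathcal S$ with $i+n-j<n$ actions whose snapshot is $\preceq\mathrm{snap}(\sigma)$, a contradiction. Fact 2 now gives $n\le N:=H(p)$. ∎

**Proof of Theorem 2.**

*Construction.* The automaton $\mathcal D_\ell$ maintains a snapshot $(o,B)$ and a counter $j<\ell$. Initially, these are the snapshot of the empty trace and $0$. It allows a delay when $o$ does, and it allows $(d,a)$ when that step is defined.

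On $\zeta$, it returns to its initial configuration. On any other action, it performs the step and increments $j$. If $j$ reaches $\ell$, it *prunes*: it sets $j=0$ and replaces $B$ by a subset $B'$ such that $(o,B')$ is equivalent to the snapshot of a trace with at most $N$ actions.

*Invariant.* Let $\sigma$ be the part of the current trace that follows the last restart, up to its last action. We claim that:

- **(I1)** $\sigma$ is a trace of $\mathcal S$, $o=\mathcal O\text{ after }\sigma$, and $B\subseteq\mathcal S\text{ after }\sigma$;
- **(I2)** $(o,B)\approx\mathrm{snap}(\sigma')$ for some trace $\sigma'$ of $\mathcal S$ with at most $N+j$ actions.

Steps preserve (I1) by definition, and (I2) by (R). By (I2) and Lemma 5, pruning is always possible, and it preserves both properties. A restart returns $\mathcal S$ to its initial configuration, so $\mathcal S\text{ after }\sigma$ is also the set reached by the whole trace.

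*Faithfulness.* By (I1), $o$ allows the same delays, and the same outputs after each delay, as $\mathcal S\text{ after }\sigma$. The two components of $\mathrm{snap}(\sigma')$ agree in the same way. By (I2) and (R), this agreement transfers to $o$ and $B$. Hence $\mathcal D_\ell$ allows exactly the delays and outputs that $\mathcal S$ allows.

Any input that $\mathcal D_\ell$ allows is enabled in a member of $B$, so it is specified. Thus $\mathcal D_\ell$ is a faithful approximation. Conversely, any step that a member of $B$ can take is allowed, since it extends $\sigma$ to a trace of $\mathcal S$, hence of $\mathcal O$.

*Restarts.* From a reachable configuration of $\mathcal S$, a shortest run ending with $\zeta$ starts its steps in pairwise distinct regions. It therefore has at most $\ell$ actions.

Consider a reachable configuration of $\mathcal D_\ell$, possibly in the middle of a delay. Since $o$ and $B$ allow the same delays, some member of $B$ has survived. Follow a shortest run from it to $\zeta$. Either this succeeds, or pruning occurs within $\ell$ actions. In the second case $j=0$, and we follow such a run from a member of the new set $B$. It has at most $\ell-1$ actions before $\zeta$, so no pruning interrupts it.

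Faithfulness also gives input-free runs of every duration, so item 2 holds. Until pruning occurs, $B$ is all of $\mathcal S\text{ after }\sigma$, which gives item 3.

*Realization as a TAIO.* By (I2), the members of $B$ have at most $N+\ell$ distinct values other than $\top$. We use the clocks of $\mathcal O$ and $N+\ell+1$ further clocks, one for each distinct value, so that one is always free. A location records:

- the location of $o$ and the counter $j$;
- the region of all clocks just after the last action;
- for each further clock, and for $\top$, the locations of $\mathcal S$ that have this value in $B$.

Its invariant is that of $o$. The time successors of the recorded region are distinguished by comparisons of single clocks with integers, so we use one guard for each. The location, the guard and the action determine the next snapshot up to equivalence, and hence a choice of $B'$ when pruning. The transition performs the resets of $\mathcal O$, and resets a free clock if a new value $0$ is needed. A $\zeta$-transition resets all clocks.

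The finitely many classes of snapshots of traces with at most $N$ actions can be computed by unfolding regions. The construction is therefore effective, and item 1 holds.

For the bound on $\kappa$, use the monitor with no clock and the least admissible $\ell$. ∎

**Proof of Corollary 1.** Every trace of $\mathcal D_\ell$ is a trace of $\mathcal S$, followed by the same outputs and delays. Every trace of $\mathcal S$ is a trace of $\mathcal D_\ell$ for $\ell$ large enough. ∎

## D Counterexamples

**Proof of Theorem 3.** We define three automata over the outputs $a_0$, $a_1$ and $\mathsf{end}$. Below, a *letter* means $a_0$ or $a_1$, and $t$ is the time of the first $\mathsf{end}$.

*Class 1.* The automaton $\mathcal A_1$ reaches $V_c$ exactly when the last letter at a time $\le t-1$ is $a_c$. It guesses this letter, resets $x$ on it, and resets $y$ on the next letter if there is one. At $\mathsf{end}$ it checks $x\ge1$, and also $y<1$ if there was a next letter.

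It reaches $F$ exactly when no letter occurs at a time $\le t-1$. For this, it either reads $\mathsf{end}$ first, or resets $x$ on the first letter and checks $x<1$ at $\mathsf{end}$. It never blocks before $\mathsf{end}$, and the cases are exhaustive. So $\mathrm{fork}(\mathcal A_1)$ has free outputs.

*Class 2.* The automaton $\mathcal A_2$ has an initial location and locations $l_0,l_1$, all with invariant $x\le1$. From the initial location, every output leads to $F$, and an internal action resets $x$ and leads to $l_0$. Location $l_c$ has the following transitions:

- an internal loop with guard $x=1$ that resets $x$;
- a loop on each letter when $0<x<1$;
- a transition to $l_e$ on $a_e$ when $x=0$ or $x=1$;
- a transition to $V_c$ on $\mathsf{end}$ when $x=0$.

A trace with an output at a time $\le1$ is accepted through $F$. On any other trace, no run blocks in $l_0$ or $l_1$ before $\mathsf{end}$. A run can read $\mathsf{end}$ exactly when its first internal action occurred at an integer distance from $t$. It then reaches $V_c$, where $a_c$ is the last letter at an integer distance from $t$, or $c=0$ if there is none. So $\mathrm{fork}(\mathcal A_2)$ has free outputs.

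*Class 3.* The automaton $\mathcal A_3$ reads letters freely, guesses one occurrence of some $a_c$, and resets $x$ on it. It moves to $V_c$ on $\mathsf{end}$ when $x=1$.

*Class 4.* In $\mathrm{fork}(\mathcal A_2)$, add a clock $y$, and let every input and output require $y\ge1$ and reset $y$. The result is a strongly non-Zeno specification. Its traces are those of $\mathrm{fork}(\mathcal A_2)$ that respect this spacing, so one location with the clock $y$ is a monitor. The proof of Lemma 2 applies unchanged to traps whose two traces end with $y=0$.

*The trap.* Let $\mathcal D$ be an approximation of one of these four specifications, with $k$ clocks and constants that are multiples of $1/m$. Put $r=2k+2$ and choose $0<\varphi_1<\cdots<\varphi_r<1/m$. Let $(e,T)=(0,1)$ in classes 1 and 3, and $(e,T)=(2,2r+2)$ in classes 2 and 4. Let $\sigma$ be the trace that ends at time $T$ and has the letter $a_{h\bmod 2}$ at time $eh+\varphi_h$ for each $h\le r$.

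The $k+1$ intervals $[\varphi_{i-1},\varphi_i]$ with $i$ even are disjoint, so one of them contains no watched phase. Enlarge it to an open interval of $(0,1/m)$ that contains no watched phase and no other $\varphi_h$. Take $\pi$ from Lemma 3 with $\pi(\varphi_{i-1})=\varphi_i$.

Let $\sigma_0$ and $\sigma_1$ be $\sigma$ and $\pi(\sigma)$, each followed by $\mathsf{end}$ at time $T+\varphi_i$. In $\sigma_c$, the unique letter with fractional part $\varphi_i$ is $a_c$. In each of the four specifications, $\sigma_c$ is therefore a trace that leads only to $V_c$. Both traces lead $\mathcal D$ to the same configuration. They form a trap, and Lemma 2 applies.

*Undecidability.* Universality over finite timed words is undecidable for two-clock timed automata without invariants or internal actions [AD94, OW04]. Let $\mathcal B$ be such an automaton, over a fresh alphabet $\Sigma$, and let $\natural$ be a fresh output. We build an automaton $\mathcal A$ that chooses on its first output between two branches.

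- The first branch runs $\mathcal B$, and moves to $F$ on $\natural$ from the accepting locations.
- The second branch loops on $\Sigma$. On $\natural$ it resets both clocks and starts $\mathcal A_1$. The outputs $a_0,a_1,\mathsf{end}$ before $\natural$ lead to $F$, and so do the outputs in $\Sigma\cup\{\natural\}$ during the run of $\mathcal A_1$.

The second branch ensures that $\mathrm{fork}(\mathcal A)$ has free outputs, so this specification is in class 1.

If $\mathcal B$ is universal, then $F$ is possible as soon as an output outside $\Sigma$ has occurred since the last restart. An automaton with two locations and no clock can allow all outputs, and allow $\zeta$ exactly in that case. It is an approximation that keeps restarts.

Otherwise, take a word $w$ rejected by $\mathcal B$, and follow it by $\natural$ at an integer time. Continue with the trace $\sigma$ used for class 1, shifted by that time, and construct $\pi$ as before. By item 3 of Lemma 3, $\pi(w)$ is also rejected. The first branch thus blocks on both traces, and we again obtain a trap for any approximation.

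Hence an approximation that keeps restarts exists if and only if $\mathcal B$ is universal. ∎
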